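# The Value of Knowing Future Cost Distributions in the Generalized Magician's Problem with Multiple Workers

Claude

*Autonomous unpublished manuscript*

**Abstract**

In the Generalized Magician's Problem with Multiple Workers (GMPMW), tasks with independent random costs in $[0,1]$ share a budget $K$, and a task's cost distributions become known only when it arrives. We measure the price of this delay by comparing, on each instance, with an informed policy that knows all distributions in advance. The online algorithm receives that policy's assignment probabilities one task at a time and must reproduce them. If the workers' costs for each task are stochastically ordered, which always holds for one worker, our Sorted Worker Assignment (SWA) algorithm reproduces them exactly and consumes less than $K+1$. With budget $K$, it retains a $1-1/K$ fraction of every probability. For general workers, we determine the optimal loss up to constant factors in terms of a disorder parameter $\kappa\ge1$. The loss is $\Theta(1/K)$ in the ordered case $\kappa=1$. It is $\Theta\big(\frac{\kappa}{K}(1+\ln\frac{K}{\kappa^2})\big)$ when $\kappa\le\sqrt K$ is bounded away from 1, and $\Theta(K^{-1/2})$ for larger $\kappa$.

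## 1 INTRODUCTION

The Generalized Magician's Problem (GMP) of Alaei et al. [2013] asks a decision maker to accept or discard tasks with random costs without overrunning a budget $K$. Wu et al. [2025] introduced GMPMW, in which an accepted task must also be assigned to one of $L$ workers. They identify staged observability as the feature that sets these problems apart. Nothing is known about a cost at first, its distribution appears on arrival, and its value appears after processing.

Existing guarantees do not show how much this lack of information matters. The conservative magician of Alaei et al. and the Online Worker Assignment (OWA) algorithm of Wu et al. both carry a factor $1-K^{-1/2}$. On the hardest instances, however, a loss of that order is unavoidable even when all distributions are known in advance. On other instances an informed policy can do much better, for example by switching to a cheap worker whenever spending runs ahead of schedule.

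We therefore ask whether an online algorithm can match an informed policy on every instance. Expected reward depends only on the probabilities with which tasks are assigned to workers. We call these probabilities a *plan*. The question is whether every plan that an informed policy can carry out can also be carried out when the plan and the distributions are revealed task by task.

**Main Results:**

- For stochastically ordered workers, SWA carries out any such plan with less than one extra unit of budget (Theorem 1). The bound does not depend on the horizon, the number of workers, or the distributions. No online algorithm can replace 1 by a constant below $1/2$ (Theorem 3).
- With no extra budget, we determine the optimal loss as a function of $K$ and the disorder $\kappa$ (Theorem 5). The bounds match up to constants for $\kappa=1$ and for all $\kappa$ bounded away from 1. In particular, every fixed finite $\kappa>1$ raises the loss from $\Theta(1/K)$ to $\Theta(\ln K/K)$.
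- For ordered workers and reward lower bounds of zero, one number can replace advance knowledge of all distributions, at a factor $1-1/K$ in the competitive ratio of Wu et al. (Corollary 3).

The plan is an input to SWA. Our results concern how well it can be executed, and do not address how to choose it.

## 2 RELATED WORK

### 2.1 GMP AND ONLINE CONTENTION RESOLUTION

Alaei [2014] introduced the magician's problem with costs in $\{0,1\}$. We use the following extension by Alaei et al. [2013].

**Fact 1.** *Let $K$ be a positive integer. Suppose that independent costs in $[0,1]$ have total mean at most $K$, with distributions revealed on arrival. The conservative magician accepts each task with probability at least $1-K^{-1/2}$ and never consumes more than $K$.*

Jiang et al. [2022] found the tight worst-case constant for costs in $\{0,1\}$. Aminian et al. [2026] obtained $1-\sqrt{2/(\pi K)}+O(1/K)$ in that setting with a scheme whose output law is independent of the arrival order. Yoshinaga and Kawase [2023] treated random costs as large as the whole budget. All of these bounds are relative to a budget constraint imposed only in expectation.

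### 2.2 INSTANCE OPTIMALITY

The closest earlier result is also due to Jiang et al. [2022]; see Ma [2024, Theorem 2]. For one worker, costs in $\{0,1\}$, and a common acceptance probability, they prove by linear programming duality that Alaei's rule is optimal on every instance. Theorem 1 contains this statement, since for integer $K$ an integer consumption below $K+1$ is at most $K$. With general costs the value function need not be concave, and optimal policies need not be monotone in the remaining budget [Papastavrou et al., 1996].

### 2.3 OTHER RELATED IDEAS

SWA extends Alaei's rule, which serves the sample paths that have consumed least. For deterministic costs, pairing large increments with small partial sums is a classical balancing method [Hsu, 1984, Coffman and Yannakakis, 1984]. Our analysis of unordered workers borrows the idea that independent noise can turn a comparison of means into stochastic dominance [Pomatto et al., 2020, Mu et al., 2024]. Our contribution is a pair of comparison arguments for random costs whose errors do not accumulate over time, together with lower bounds.

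## 3 THE MAGICIAN'S PROBLEM AGAINST INFORMED POLICIES

### 3.1 PROBLEM FORMULATION

There are $T$ tasks and $L$ workers. Assigning task $t$ to worker $l$ costs $r_{t,l}\in[0,1]$. This cost has distribution $\mathcal R_{t,l}$, cumulative distribution function $G_{t,l}$, and mean $m_{t,l}$. Costs of different tasks are independent, and densities need not exist. Discarding a task is treated as assigning it to a null worker $0$ with cost zero.

Only one worker's cost is incurred per task. We may therefore write $r_{t,l}=G_{t,l}^{-1}(U_t)$, where the $U_t$ are independent and uniform on $(0,1)$.

A *plan* $p$ gives a probability vector $(p_{t,0},\dots,p_{t,L})$ for each task. For $\beta\in[0,1]$, the plan $\beta p$ assigns probability $\beta p_{t,l}$ to each worker $l\ge1$ and the remainder to the null worker.

**Definition 1.** *(Informed and Relaxed Policies)* An *informed policy* knows all distributions and chooses a worker for task $t$ using $U_1,\dots,U_{t-1}$ and independent randomness. It *realizes* $p$ if it chooses worker $l$ with probability $p_{t,l}$. A plan is *$K$-feasible* if some informed policy realizes it and almost surely consumes at most $K$.

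A *relaxed policy* also sees $U_t$ and may split task $t$. It chooses shares $x_{t,l}\ge0$ summing to one and pays $\sum_l x_{t,l}r_{t,l}$. It realizes $p$ if $\mathbb E[x_{t,l}\mid U_t]=p_{t,l}$.

An informed policy that realizes $p$ is also a relaxed policy that realizes $p$.

**Definition 2.** *(Disorder)* The *disorder* of an instance is the least $\kappa\ge1$ such that
$$\int_0^1|G_{t,l}(w)-G_{t,l'}(w)|\,dw\le\kappa\,|m_{t,l}-m_{t,l'}|\qquad\text{for all }t,l,l'.\tag{1}$$
It is infinite if no such $\kappa$ exists. The workers are *ordered* if $\kappa=1$.

Pairs involving the null worker always satisfy (1). Workers are ordered exactly when any two of them are comparable in first-order stochastic dominance on each task. The order may change between tasks. For example, workers that spend different fixed multiples of a task's random workload are ordered. If the means of the $L$ workers always differ pairwise by at least $\delta$, then $\kappa\le1/\delta$.

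### 3.2 ONLINE ENVIRONMENT AND COMPETITIVE RATIO

An adversary fixes $T$, the distributions, and a plan in advance. When task $t$ arrives, an online algorithm learns $(\mathcal R_{t,l},p_{t,l})_l$. It then chooses a worker irrevocably and observes the cost.

The algorithm is *$\alpha$-competitive against informed policies* if, whenever the plan is $K$-feasible, it almost surely consumes at most $K$ and
$$\Pr\{\text{task }t\text{ is assigned to worker }l\}\ge\alpha p_{t,l}\qquad\text{for all }t\text{ and all }l\ge1.$$
For any fixed nonnegative rewards, it then earns at least an $\alpha$ fraction of the informed policy's expected reward.

Let $\alpha^*(K,\kappa)$ be the supremum of the ratios achievable on instances with disorder at most $\kappa$ and any number of workers. The algorithm may know $K$ and $\kappa$. The *optimal loss* is
$$\Lambda(K,\kappa)=1-\alpha^*(K,\kappa),$$
which is nondecreasing in $\kappa$.

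## 4 SORTED WORKER ASSIGNMENT (SWA) ALGORITHM DESIGN

Let $\Theta_t$ be the consumption before task $t$. SWA maintains the law of $\Theta_t$ over all costs and its own randomness. Write $F_t$ for the distribution function of this law and $Q_t$ for its quantile function.

**Algorithm 1** Sorted Worker Assignment

Start with $\Theta_1=0$. For each task $t$:

1. *Ranking phase.* Draw $V_t$ uniformly from $[F_t(\Theta_t-),F_t(\Theta_t)]$.
2. *Assignment phase.* List the workers by decreasing mean cost, with the null worker last. In this order, divide $(0,1)$ into consecutive intervals $J_{t,l}$ of lengths $p_{t,l}$. Choose the worker $l$ with $V_t\in J_{t,l}$.
3. *Update phase.* Set $\Theta_{t+1}=\Theta_t+r_{t,l}$ and
$$F_{t+1}(w)=\sum_{l'=0}^L\int_{J_{t,l'}}G_{t,l'}(w-Q_t(v))\,dv.$$

### 4.1 RANKING AND ASSIGNMENT

The rank $V_t$ is uniform on $(0,1)$, and $\Theta_t=Q_t(V_t)$ almost surely. Hence SWA realizes its input plan exactly, giving expensive workers to the sample paths with low consumption. It uses neither $K$ nor $T$. For one worker and a constant plan, it is the conservative magician.

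### 4.2 COMPLEXITY

When costs lie on a grid, an update consists of $L$ convolutions. For general ordered costs and $\delta\in(0,1]$, round the cost of task $t$ up to a dyadic grid whose mesh lies between $\delta/(4t^2)$ and $\delta/(2t^2)$. This preserves the order and adds at most $\delta$ to any policy's consumption. By Theorem 1 below, SWA then carries out a $K$-feasible plan within $K+1+\delta$, storing $O((K+1)t^2/\delta)$ probabilities at time $t$.

## 5 THEORETICAL ANALYSIS

### 5.1 ORDERED WORKERS

We compare SWA with its competitor through two different test functions. For the competitor we use $s^+=\max\{s,0\}$. For SWA we use
$$\psi(s)=s\,\mathbf 1\{s\ge1\},\qquad\text{which satisfies}\qquad(s-1)^+\le\psi(s)\le s^+.$$
The jump in $\psi$ pays for the overshoot of a single task. As a result, the comparison survives each step with no further error.

**Lemma 1.** *(One Step) Let $1\ge w_1\ge\dots\ge w_n\ge0$. Let $V$ be uniform on $(0,1)$, and let $S=Q(V)$ and $N=N(V)\in[n]$ be bounded nondecreasing functions of $V$. Let $S'$ be a bounded random variable, and let $x$ be a random probability vector with $\mathbb E x_l=\Pr\{N=l\}$. If*
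$$\mathbb E\,\psi(S-z)\le\mathbb E\,(S'-z)^+\qquad\text{for all }z\in\mathbb R,\tag{2}$$
*then (2) also holds for $S+w_N$ and $S'+\sum_l x_lw_l$.*

*Proof.* Fix $z$. If no $v$ satisfies $Q(v)+w_{N(v)}\ge z+1$, the new left side is zero. Otherwise choose such a point $v_0$ with $N(v_0)$ as small as possible, and put $y=w_{N(v_0)}$. We claim that
$$\psi(S+w_N-z)\le\psi(S+y-z)-(y-w_N)^+.\tag{3}$$

- If $N<N(v_0)$, the left side is zero by minimality. The right side is nonnegative because $w_N\ge y$.
- If $N=N(v_0)$, the two sides are equal.
- If $N>N(v_0)$, then $S\ge Q(v_0)$, so $S+y-z\ge1$. The right side equals $S+w_N-z$. This number is nonnegative because $y-w_N\le1$, so it is at least the left side.

For the competitor, subadditivity and convexity of $s^+$ give
$$(S'+y-z)^+-\sum_lx_l(y-w_l)^+\le\Big(S'+\sum_lx_lw_l-z\Big)^+.\tag{4}$$
The subtracted terms in (3) and (4) have the same expectation. Take expectations and join the two inequalities using (2) at $z-y$. □

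**Theorem 1.** *(One Extra Unit) Suppose that the workers are ordered and SWA runs on a plan $p$. Let $\Theta'_t$ be the consumption before task $t$ of any relaxed policy that realizes $p$. For every $t\le T+1$ and every $z$,*
$$\mathbb E\,\psi(\Theta_t-z)\le\mathbb E\,(\Theta'_t-z)^+.\tag{5}$$
*Consequently, $\mathbb Ef(\Theta_t)\le\mathbb Ef(\Theta'_t+1)$ for every nondecreasing convex $f$. If $\Theta'_t\le K$ almost surely, then $\Theta_t<K+1$ almost surely.*

*Proof.* At $t=1$, (5) follows from $\psi(s)\le s^+$. For the induction step, condition on $U_t$. This does not change the laws of $(V_t,\Theta_t)$ or $\Theta'_t$, and the competitor's shares still have means $p_{t,l}$. The costs $G_{t,l}^{-1}(U_t)$ are now constants. They are nonincreasing along SWA's list, because the workers are ordered. Apply Lemma 1 and average over $U_t$.

Since $(s-1)^+\le\psi(s)$, inequality (5) gives $\mathbb E(\Theta_t-z)^+\le\mathbb E(\Theta'_t+1-z)^+$ for all $z$. This is the usual characterization of the increasing convex order. For the last claim, take $z=K$ in (5). □

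**Corollary 1.** *(Same Budget) Suppose that the workers are ordered, $K\ge1$, and a relaxed policy realizes $p$ within budget $K$. Then SWA on $(1-1/K)p$ almost surely consumes less than $K$.*

*Proof.* Multiply the policy's non-null shares by $1-1/K$. The result realizes $(1-1/K)p$ within $K-1$, so Theorem 1 applies. □

### 5.2 ARBITRARY WORKERS

Without an order, the worker that is cheaper on average may be the riskier one. SWA can absorb this risk if it discards a small fraction of the tasks. Write $\ln^+x=\max\{\ln x,0\}$.

**Theorem 2.** *(Bounded Disorder) Suppose that the disorder is at most $\kappa<\infty$, the plan $p$ is $K$-feasible, and $0<\eta<1$. Then SWA on $(1-\eta)p$ almost surely consumes at most*
$$K+70\kappa\Big(1+\ln^+\frac1{\eta\kappa}\Big).$$

*Proof.* (Sketch of Proof) We add one truncated Laplace variable of scale $70\kappa$ to the informed policy's consumption. An induction shows that SWA stays below this sum in increasing convex order. The discarded tasks pay for the truncation. Appendix A contains the full argument. □

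**Corollary 2.** *(Same Budget) Suppose that the disorder is at most $\kappa$, the plan $p$ is $K$-feasible, and $\varepsilon=\frac{72\kappa}{K}(1+\ln^+\frac K{\kappa^2})<1$. Then SWA on $(1-\varepsilon)p$ almost surely consumes at most $K$.*

The proof is in Appendix A.4.

**Remark 1.** The conservative magician and OWA accept a task only when a full unit of budget remains. If the informed policy obeys this rule, so does SWA with the budgets stated above. To see this, end the instance at task $t$ and replace that task's non-null costs by 1. The plan remains $K$-feasible, the disorder does not increase, and SWA's decision to accept task $t$ is unchanged.

### 5.3 TIGHTNESS OF THE BOUNDS

The next two results apply to every online algorithm.

**Theorem 3.** *(Ordered Lower Bound) Let $K\ge2$. An online algorithm that realizes every $K$-feasible plan within budget $K+B$ must have $B\ge1/2$. Moreover, $\Lambda(K,1)\ge1/(8K)$. Both bounds already hold for one worker with deterministic costs.*

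**Theorem 4.** *(Unordered Lower Bound) For every $\kappa_1>1$ there are $c_1,c_2\in(0,1]$ such that, for every integer $K$ and every $\kappa$ with $\kappa_1\le\kappa\le c_1\sqrt K$,*
$$\Lambda(K,\kappa)\ge c_2\,\frac\kappa K\Big(1+\ln\frac K{\kappa^2}\Big).$$
*The bound already holds for two workers.*

*Proof.* (Sketch of Proof) Both theorems use instances that share a prefix and end differently. In Theorem 4, one ending requires consumption never to run far ahead of schedule. The other requires it to fall well behind schedule with high probability. An exponential martingale prevents one algorithm from meeting both requirements. Appendix B proves the two theorems in full. □

### 5.4 THE OPTIMAL LOSS

**Theorem 5.** *(Optimal Loss) For every integer $K\ge2$,*
$$\frac1{8K}\le\Lambda(K,1)\le\frac1K.$$
*Fix $\kappa_1>1$. There is $c>0$, depending only on $\kappa_1$, such that for all $\kappa\in[\kappa_1,\infty]$, with $\bar\kappa=\min\{\kappa,\sqrt K\}$,*
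$$c\,\frac{\bar\kappa}K\Big(1+\ln\frac K{\bar\kappa^2}\Big)\le\Lambda(K,\kappa)\le72\,\frac{\bar\kappa}K\Big(1+\ln\frac K{\bar\kappa^2}\Big).$$

*Proof.* The first claim combines Corollary 1 and Theorem 3.

For $\kappa\le\sqrt K$, the upper bound is trivial if it is at least 1, and otherwise follows from Corollary 2. For larger $\kappa$, note that a $K$-feasible plan satisfies $\sum_{t,l}p_{t,l}m_{t,l}\le K$. Apply Fact 1 to the mixtures $\sum_lp_{t,l}\mathcal R_{t,l}$, drawing the worker from $p_t$ after acceptance. The loss is at most $K^{-1/2}$.

For the lower bound, first suppose that $c_1\sqrt K\ge\kappa_1$. Use monotonicity and apply Theorem 4 at $\min\{\kappa,c_1\sqrt K\}$, which lies between $c_1\bar\kappa$ and $\bar\kappa$. In the remaining case, $K$ is bounded in terms of $\kappa_1$, and $\Lambda(K,\kappa)\ge1/(8K)$ suffices. □

## 6 CASE STUDIES

### 6.1 COMPARISON WITH OWA

Consider $2K$ tasks and two workers with fixed costs $1/4$ and $3/4$, each planned with probability $1/2$. Alternating between the workers from a random start shows that the plan is $K$-feasible. SWA therefore loses only a $1/K$ fraction.

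With equal assignment guarantees, OWA chooses the worker of each accepted task by an independent fair coin. Toss these coins for all tasks, and let $X$ be the resulting total cost. The central limit theorem gives $\mathbb E(X-K)^+=\Omega(\sqrt K)$, and at least $(X-K)^+$ tasks must be discarded. Any algorithm that chooses workers in this way loses $\Omega(K^{-1/2})$, whatever its acceptance rule.

### 6.2 HIDDEN REWARDS

In the model of Wu et al. [2025], an adversary fixes rewards $u_{t,l}\in[\underline u_l,\overline u_l]$, which are revealed only after processing. The benchmark is the offline optimum on the best sample path of costs.

**Corollary 3.** *(One Number Suffices) Let $K\ge1$ and $\underline u_l=0<\overline u_l$ for all $l$. Let $\mathcal C$ be any nonempty family of sequences of ordered cost distributions. Suppose that an algorithm that is told the sequence in advance respects the budget and is $\alpha$-competitive against the offline optimum throughout $\mathcal C$, for all rewards. Then, throughout $\mathcal C$, SWA with the constant plan $p_{t,l}=(1-1/K)\alpha$ for $l\ge1$ respects the budget and is $(1-1/K)\alpha$-competitive.*

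*Proof.* Fix a sequence, and let $q_{t,l}$ be the algorithm's assignment probabilities when all rewards are zero. If only $u_{t,l}$ is made positive, its behavior through the decision on task $t$ is unchanged. It earns $q_{t,l}u_{t,l}$ while the optimum earns $u_{t,l}$, so $q_{t,l}\ge\alpha$.

Simulate the zero-reward run and carry out each assignment with probability $\alpha/q_{t,l}$. This shows that the constant plan $\alpha$ is $K$-feasible. By Corollary 1, SWA respects the budget. It earns $(1-1/K)\alpha\sum_{t,l}u_{t,l}$, and the sum is at least the offline optimum. □

### 6.3 DYNAMIC STOCHASTIC KNAPSACK

**Corollary 4.** *(Threshold Policies) Let items have independent reward–size pairs $(u_t,w_t)$ with known distributions, observed on arrival. Assume integrable rewards and $w_t\in[0,1]$. For every online policy with capacity $K$, there is a policy with the same expected reward that consumes less than $K+1$. It accepts an item when its consumption is below a threshold depending on $(t,u_t,w_t)$, randomizing at equality.*

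*Proof.* Let $p_t(u,w)$ be the original policy's acceptance probability given $(u_t,w_t)=(u,w)$. Accept when the rank $V_t$ of the current consumption is at most $p_t(u_t,w_t)$. This is a threshold rule with the same expected reward. The proof of Theorem 1 applies after conditioning on $(u_t,w_t)$ in place of $U_t$. □

## 7 CONCLUSION

For executing a plan with ordered workers, advance knowledge of all cost distributions is worth less than one unit of budget. Its value grows with the disorder of the workers, and reaches the familiar $\sqrt K$ scale only when the disorder is itself of order $\sqrt K$. The best additive constant for ordered workers lies in $[1/2,1]$ and remains open. Our arguments use a single budget and an adversary that fixes the instance in advance.

## A PROOF OF THEOREM 2 AND COROLLARY 2

### A.1 THE NOISE VARIABLE

Put $W=70\kappa$ and $M=W\ln^+(1/(\eta\kappa))$. Let $\rho(v)=Ce^{-|v-W|/W}$, where $C$ makes $\rho$ integrate to one over $(-\infty,W+M]$. Then $C\le1/W$.

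Let $\xi$ have density $\rho$ on this half-line, independently of everything else. Thus $\xi\le W+M$. Also $\mathbb E\xi\ge0$, since $\mathbb E[\xi\mid\xi\le W]=0$.

**Lemma 2.** *For every $v$,*
$$5\kappa\Pr\{v\le\xi\le v+7\}\le\min\big\{\Pr\{\xi<v\},\ \Pr\{\xi>v+7\}+\eta\kappa\big\}.$$

*Proof.* We may assume $v\le W+M$, since otherwise the left side is zero. The function $\ln\rho$ is $(1/W)$-Lipschitz, and $e^{7/W}\le2$. The left side is therefore at most $W\min\{\rho(v),\rho(v+7)\}$. The same Lipschitz bound gives
$$W\rho(v)\le\int_{-\infty}^v\rho=\Pr\{\xi<v\}$$
and
$$W\rho(v+7)\le\int_{v+7}^\infty\rho\le\Pr\{\xi>v+7\}+\int_{W+M}^\infty\rho.$$
The last integral equals $CWe^{-M/W}\le\eta\kappa$. □

### A.2 A COMPARISON FUNCTION

Fix a task. Number its workers $1,\dots,n$ in SWA's order, so that $n$ is the null worker and $m_1\ge\dots\ge m_n=0$. Define $h_l(s)=\mathbb E(s+r_l)^+$.

The function $h_l$ is convex and nondecreasing. It equals $0$ for $s\le-1$ and $s+m_l$ for $s\ge0$. Moreover,
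$$(s+m_l)^+\le h_l(s)\le s^++m_l,\qquad|h_j(s)-h_l(s)|\le\kappa|m_j-m_l|.\tag{6}$$
The last bound follows from (1), because $r\mapsto(s+r)^+$ is 1-Lipschitz.

**Lemma 3.** *Let $-\infty=\theta_0\le\theta_1\le\dots\le\theta_n=\infty$. There are constants $c_1,\dots,c_n$ and a nondecreasing convex Lipschitz function $f$, vanishing on $(-\infty,-3]$, such that for every $l$,*
$$h_l(s)+c_l\le f(s)\qquad\text{for all real }s\in[\theta_{l-1},\theta_l],\tag{7}$$
$$\mathbb Ef(s+\xi)\le\mathbb Eh_l(s+\xi)+(1-\eta)c_l+\eta c_n\qquad\text{for all }s.\tag{8}$$

*Proof.* Let $a=\min\{l:\theta_l\ge-1\}$ and $b=\min\{l:\theta_l\ge0\}$, so $a\le b$. Put $\delta=m_a-m_b\in[0,1]$ and $y=(m_a+m_b)/2$. Define
$$g=\max_{a\le j\le b}h_j,\qquad\omega(s)=\max\Big\{0,\ \frac{s+3}2,\ s+m_a-\frac12\Big\},\qquad f=(1-\delta)g+\delta\omega,$$
and
$$c_l=\begin{cases}0,&l\le a,\\ \delta/2,&a<l\le b,\\ y-m_l,&l>b.\end{cases}$$
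The function $f$ has the stated shape. The formula $c_l=y-m_l$ also holds at $l=b$. Hence $c_n=y$, and $c_l\le c_n$ for all $l$.

*Proof of (7).* Let $s\in[\theta_{l-1},\theta_l]$.

- If $s<-1$, then $l\le a$, so the left side is zero.
- If $-1\le s<0$, then $a\le l\le b$. Here $g(s)\le s+1\le\omega(s)-1/2$. Thus $f(s)\ge g(s)+\delta/2\ge h_l(s)+c_l$.
- If $s\ge0$, then $l\ge b$, so the left side is $s+y$. Also $f(s)\ge(1-\delta)(s+m_a)+\delta(s+m_a-1/2)=s+y$.

*Proof of (8).* Put $e_l=f-h_l-c_l$. The definitions and (6) give
$$f(s)=0\ \text{ for }s<-3,\qquad f(s)\le g(s)+\tfrac32\delta\ \text{ on }[-3,4],\qquad f(s)=s+y\ \text{ for }s>4.$$

First suppose that $l\le a$, and put $D=m_l-y\ge\delta/2$. Then $e_l=0$ to the left of $-3$ and $e_l=-D$ to the right of $4$. For $a\le j\le b$ we have $|m_j-m_l|\le D+\delta/2\le2D$. On $[-3,4]$, the bounds in (6) therefore give both
$$e_l\le2\kappa D+3D\le5\kappa D\qquad\text{and}\qquad e_l\le m_a+\tfrac32\delta\le5y.$$
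With $D'=\min\{D,y/\kappa\}$, Lemma 2 yields
$$\mathbb Ee_l(s+\xi)\le5\kappa D'\Pr\{-3\le s+\xi\le4\}-D\Pr\{s+\xi>4\}\le\eta\kappa D'\le\eta y.$$
This is (8), since $c_l=0$ and $c_n=y$.

Now suppose that $l>a$, and put $D=c_l\ge\delta/2$. Then $e_l=-D$ to the left of $-3$, and $e_l=y-m_l-c_l\le0$ to the right of $4$. For $a\le j\le b$, the difference $|m_j-m_l|$ is at most $\delta$ if $l\le b$, and at most $D+\delta/2$ if $l>b$. In both cases it is at most $2D$, so $e_l\le5\kappa D$ on $[-3,4]$. Lemma 2 gives
$$\mathbb Ee_l(s+\xi)\le5\kappa D\Pr\{-3\le s+\xi\le4\}-D\Pr\{s+\xi<-3\}\le0.$$
This implies (8), since $c_l\le c_n$. □

### A.3 THEOREM 2

Let $\Theta'_t$ be the consumption of an informed policy that realizes $p$ within $K$. We prove by induction that
$$\mathbb E(\Theta_t-z)^+\le\mathbb E(\Theta'_t+\xi-z)^+\qquad\text{for all }z.\tag{9}$$
For $t=1$, this follows from Jensen's inequality and $\mathbb E\xi\ge0$.

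Assume (9) at time $t$ and fix $z$. Let $N$ and $N'$ be the workers chosen by SWA and by the informed policy, numbered as in Appendix A.2. Both $N$ and $\Theta_t$ are nondecreasing functions of $V_t$. Hence there are deterministic thresholds such that $\Theta_t-z\in[\theta_{N-1},\theta_N]$ almost surely. Take $f$ and $(c_l)$ from Lemma 3.

The function $f$ is a nonnegative mixture of functions $s\mapsto(s-v)^+$, so (9) gives $\mathbb Ef(\Theta_t-z)\le\mathbb Ef(\Theta'_t+\xi-z)$. Since SWA realizes $(1-\eta)p$, we also have $\mathbb Ec_N=(1-\eta)\mathbb Ec_{N'}+\eta c_n$. Both policies choose before seeing $U_t$. Therefore
$$\begin{aligned}
\mathbb E(\Theta_{t+1}-z)^+&=\mathbb Eh_N(\Theta_t-z)\\
&\le\mathbb Ef(\Theta_t-z)-\mathbb Ec_N&&\text{by (7)}\\
&\le\mathbb Ef(\Theta'_t+\xi-z)-\mathbb Ec_N\\
&\le\mathbb Eh_{N'}(\Theta'_t+\xi-z)&&\text{by (8)}\\
&=\mathbb E(\Theta'_{t+1}+\xi-z)^+.
\end{aligned}$$
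This proves (9). At $t=T+1$ and $z=K+W+M$, its right side is zero, which proves the theorem. □

### A.4 COROLLARY 2

**Lemma 4.** *If $p$ is $K$-feasible and $\beta\in[0,1]$, then $\beta p$ is $(\beta K+1)$-feasible.*

*Proof.* Simulate an informed policy that realizes $p$ within $K$, and let $w_t$ be its cost on task $t$. Conditional on the whole simulated run, regard $(w_t)$ as a one-worker instance with deterministic costs. Run SWA on it with constant plan $\beta$ and fresh randomness. Carry out the simulated assignment exactly when SWA accepts.

SWA's decision on task $t$ uses only $w_1,\dots,w_{t-1}$ and its own randomness, so the combined policy is informed. The conditional acceptance probability is $\beta$, so it realizes $\beta p$. Apply Theorem 1 conditionally, against the relaxed policy that takes a share $\beta$ of each task. The consumption is less than $\beta\sum_tw_t+1\le\beta K+1$. □

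To prove the corollary, set $\eta=\kappa/K$, $B=70\kappa(1+\ln^+(K/\kappa^2))$, and $\beta=(1-\varepsilon)/(1-\eta)$. Since $\varepsilon\ge\eta+(B+1)/K$, we have $\beta\le1-(B+1)/K$. By Lemma 4, $\beta p$ is $(K-B)$-feasible. Theorem 2 now shows that SWA on $(1-\eta)\beta p=(1-\varepsilon)p$ consumes at most $K$. □

## B PROOF OF THEOREMS 3 AND 4

### B.1 THEOREM 3

Fix an even integer $n$. For each $q\in\{1/n,2/n,\dots,1\}$, form an instance with three parts:

1. a prefix of $2n$ tasks of cost $1/n$, each planned with probability $1/2$;
2. one task of cost 1, planned with probability $q$;
3. tasks of total cost $K-1-q$, each planned with probability 1.

This plan is $K$-feasible. With probability $q$, take a uniformly random set of $nq$ prefix tasks and the unit task. Otherwise take a uniformly random set of $n(1+q)$ prefix tasks. Each prefix task is taken with probability $1/2$, and the first two parts always cost $1+q$.

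Let $Y$ be an online algorithm's consumption on the prefix. Its law does not depend on $q$.

If the algorithm realizes each plan within $K+B$, then $\Pr\{Y\le q+B\}\ge q$ for every $q$. Integrating the quantile function of $Y$ gives
$$1=\mathbb EY\le B+\frac{n+1}{2n}.$$
Letting $n\to\infty$ proves $B\ge1/2$.

Now suppose that the algorithm is $(1-\eta)$-competitive with budget $K$. For $q=1$, the excess $(Y-1)^+$ is at most the cost discarded after the prefix. Thus $\mathbb E(Y-1)^+\le\eta(K-1)$. Since $\mathbb EY\ge1-\eta$, it follows that $\mathbb E(1-Y)^+\le\eta K$.

For $q=1/2$, let $D$ be the cost discarded in the third part. Whenever the unit task is accepted, $1-Y\ge1/2-D$. Hence
$$\mathbb E(1-Y)^+\ge\frac{1-\eta}4-\eta\Big(K-\frac32\Big)\ge\frac14-\eta K.$$
The two bounds give $\eta\ge1/(8K)$. □

### B.2 THEOREM 4

**Parameters.** Put
$$k=\lceil\kappa\rceil,\qquad\lambda=\ln\frac{\kappa+1}{\kappa-1},\qquad C=\frac{256\kappa_1}{\kappa_1-1}.$$
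From $2/\kappa\le\lambda\le2/(\kappa-1)$ and $k\le2\kappa$, we obtain
$$2\le\lambda k\le C/2,\qquad\frac{64k^2}{\kappa^2-1}\le C.$$
Define
$$j=\Big\lfloor\frac{\ln(K/k^2)}{C+2}\Big\rfloor,\qquad n=16k^2j,\qquad g=4kj,\qquad\eta=\frac j{8\lambda K}.$$
By choosing $c_1$ small, we may assume that $j$ exceeds any given constant depending on $C$. In particular, $k\le g\le n\le K$.

**Tasks.** On a *filler task*, both workers cost $1/2$, and the plan uses only worker 1. On a *choice task*, worker 1 costs $1/2$. Worker 2 costs 1 with probability $(\kappa-1)/(2\kappa)$ and costs 0 otherwise. Each worker is planned with probability $1/2$ on a choice task. There the integral in (1) is $1/2$ and the means differ by $1/(2\kappa)$, so the disorder is $\kappa$.

The common prefix consists of $2K-2n$ fillers planned with probability 1, followed by $n$ choice tasks.

Consider a walk that starts at zero and moves only when worker 2 processes a choice task. It moves up by one if the cost is 1, and down by one if the cost is 0. Let $Z_i$ be its position after $i$ choice tasks, and put $Z=Z_n$. A complete run that processes $P$ tasks consumes $(P+Z)/2$.

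A move $X$ of the walk satisfies $\mathbb Ee^{\lambda X}=1$ and $\mathbb Ee^{2\lambda X}=1+4/(\kappa^2-1)$. Under any informed or online policy, $e^{\lambda Z_i}$ is therefore a martingale, and
$$\mathbb Ee^{2\lambda Z}\le e^{4n/(\kappa^2-1)}\le e^{Cj}.\tag{10}$$

**Instance A.** Append $n-k$ fillers planned with probability 1. This plan is $K$-feasible if a policy can realize it with $Z\le k$.

For any policy used so far, Markov's inequality gives $\Pr\{Z_i<k\}\ge1-e^{-2}>1/2$. On the event $\{Z_i<k\}$, give the next choice task to worker 2 with probability $1/(2\Pr\{Z_i<k\})$. In all other cases use worker 1. This realizes the plan and keeps $Z\le k$.

**Instance B.** Append $n+g$ fillers. Consider the informed policy that tosses one fair coin to give worker 2 either the odd or the even choice tasks, and gives worker 1 the others. Its prefix fits within $K$. It then processes fillers while the budget lasts. Define the plan for the appended fillers to be this policy's acceptance probabilities, so that the plan is $K$-feasible.

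This policy discards $(Z+g)^+$ tasks. Under it, $Z$ is a sum of $n/2$ independent signs with $\mathbb EZ=-n/(2\kappa)\le-2g$. For $u\ge0$, Hoeffding's inequality gives
$$\Pr\{Z+g>u\}\le e^{-(g+u)^2/n}\le e^{-j-u/(2k)}.$$
Thus the plan discards at most $2ke^{-j}$ tasks in expectation.

**The online algorithm.** Suppose that an algorithm is $(1-\eta)$-competitive. Couple its runs on A and B so that they agree on the prefix, and let $Z$ now refer to these runs. Let $D_0$ count the initial fillers that it discards. Let $D_A$ and $D_B$ count all later discards in the respective runs. Then
$$\mathbb ED_0\le2K\eta=\frac j{4\lambda},\qquad\mathbb ED_A\le2n\eta,\qquad\mathbb ED_B\le3n\eta+2ke^{-j}.$$
The instances have $2K-k$ and $2K+g$ tasks, so the budget constraints give
$$Z\le k+D_0+D_A,\qquad Z\le-g+D_0+D_B.\tag{11}$$

Put $d=j/(2\lambda)\le kj/4$ and $\mathcal E=\{D_0\le d\}$. This event has probability at least $1/2$ and is determined before the choice tasks. By the martingale property,
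$$\mathbb E[e^{\lambda Z}\mathbf 1_{\mathcal E}]\ge\tfrac12.$$

Let $\sigma=n\eta/k$. Then $\sigma\le k^2j^2/K\le j^2e^{-(C+2)j}$. By (11) and Markov's inequality,
$$\Pr\{\mathcal E,\ Z>-2kj\}\le\Pr\{D_B>k\}\le2e^{-j}+3\sigma,$$
$$\Pr\{\mathcal E,\ Z>2k+d\}\le\Pr\{D_A>k\}\le2\sigma.$$
Split $\mathbb E[e^{\lambda Z}\mathbf 1_{\mathcal E}]$ at $Z=-2kj$ and $Z=2k+d$. On the top range, use the Cauchy–Schwarz inequality and (10). This gives
$$\begin{aligned}
\frac12&\le e^{-4j}+e^{C+j/2}(2e^{-j}+3\sigma)+\sqrt{2\sigma e^{Cj}}\\
&\le e^{-4j}+e^{C+j/2}(2e^{-j}+3j^2e^{-2j})+\sqrt2\,je^{-j}.
\end{aligned}$$
The right side tends to zero as $j\to\infty$, which is a contradiction once $c_1$ is small enough.

Therefore $\Lambda(K,\kappa)\ge\eta\ge\kappa j/(4CK)$. For small $c_1$, we also have $j\ge(1+\ln(K/\kappa^2))/(2C+4)$. The theorem follows with $c_2=1/(4C(2C+4))$. □
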